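# Learning with Non-Convex Explanation Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient explanation constraint requires the input gradient of a model to lie in a set $C$. We ask whether a non-convex $C$ is worth more than its convex hull. For deep ReLU networks it is not: the two constraints give the same Rademacher complexity on every sample. For smooth models, it can reduce the number of labels exponentially. Our main result is that the class of all $1$-Lipschitz, twice continuously differentiable functions on $\mathbb R^d$ whose gradients lie in some $k$-dimensional set has Rademacher complexity $\widetilde O(n^{-1/(2k+2)})$. The set may be unknown and may span $\mathbb R^d$. The bound depends neither on $d$ nor on the size of second derivatives, and its exponent is optimal up to a factor of two. We also allow slack: if gradients stay within $\tau$ of $N$ prototypes, the complexity is $O(\sqrt\tau+N/\sqrt n)$. Finally, for every $C$, we determine exactly how many independent directions a constrained two layer ReLU network can use.

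## 1 Introduction

Input gradients are among the most common explanations of a model, and they can be supervised as well as inspected [18]. Pukdee et al. [16] gave a learning theoretic account of this practice. An annotator supplies a set in which the gradient should lie, and the saving in labels is read off from the Rademacher complexity of the models that comply.

Their framework allows any constraint set, but the gradient constraints they analyze are a cone around a direction and a ball around a teacher's gradient. Much prior knowledge is far from convex. We may expect each explanation to resemble one of several prototypes, to be a deformation of a template, or to have low rank as a matrix. Such a set can be much smaller than its convex hull. For example, the hull of a curve can contain a ball of $\mathbb R^d$.

In this paper, we ask whether a non-convex constraint helps more than its convex hull. There is reason to expect that it does not. The values of a model record only averages of its gradient along segments, and such averages range over the hull. For deep ReLU networks this reasoning is correct (Theorem 4.1).

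Our main contribution is that it fails for smooth models. We first bound their complexity by the covering number of $C$ itself (Theorem 3.1). We then show that, for exact constraints, the dimension of $C$ is all that we need to know (Theorem 4.2). There is a curve $C$ for which the complexity is $\Omega(n^{-1/d})$ for deep ReLU networks and $\widetilde O(n^{-1/4})$ for all smooth models together.

The proof rests on a structural result. A smooth function whose gradients form a $k$-dimensional set can depend on arbitrarily many directions, but it can always be evaluated from $k(k+1)/2+1$ adaptive linear measurements of its input (Theorem 4.3).

Finally, we return to the two layer networks of [16]. These are also restricted by the shape of $C$, through the largest parallelotope with vertices in $C$ (Theorem 4.5).

## 2 Related Work

**Explainable AI.** Ross et al. [18] penalize gradients on irrelevant features. Heo et al. [10] show that such penalties need strong smoothing to act away from the training points. The bounds of [16] concern linear models and two layer networks of bounded width. Our bounds for smooth models place no restriction on the architecture.

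**Learning Theory.** Unconstrained Lipschitz classes have complexity of order $n^{-1/d}$ for $d\ge3$ [14]. Faster rates are known when gradients lie in one low-dimensional subspace [7, 17], and when smoothness is anisotropic on the boxes of a partition [12].

The closest result that we know is due to Hundrieser et al. [11]. A *convex* function with gradients in $C$ is the Legendre transform of a function on $C$, so the entropy of such functions is controlled by $C$. That representation is unavailable for non-convex models. Covering numbers of the set of gradients also appear in nonlinear large deviations [2].

**Geometry and Analysis.** Passing to the convex hull is a classical phenomenon for differential inclusions [4], and Theorem 4.1 is a short consequence of McShane's extension formula [15]. Lemma B.1 is due to Hartman and Nirenberg [9]; see [5] for finer results in rank two.

The penalized maxima that we use are standard for viscosity solutions [3], and Theorem 3.1(a) resembles an argument from entropy duality [20]. The recursion in Theorem 4.3 follows the certificate arguments of decision tree complexity [1]. Lemma C.2 is a real, well-conditioned version of the rank condensers of [8].

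## 3 Learning from Non-Convex Constraints

Let $\mathbb B$ be the Euclidean unit ball. We write $c$ for absolute constants that may change from line to line, and assume $n\ge3$.

**Definition 1 (Models).** A *model* is a $1$-Lipschitz function $h:\mathbb R^d\to\mathbb R$ with $|h(0)|\le1$. We write $\mathcal H^{\rm sm}$ for the twice continuously differentiable models, which we call *smooth*. We write $\mathcal H^{\rm deep}$ for the models computed by ReLU networks of any size, and $\mathcal H^{\rm two}$ for those computed by two layer ReLU networks of any width.

**Definition 2 (Constrained class).** For a compact set $C\subset\mathbb B$ and a slack $\tau\ge0$, let
$$\mathcal H_{C,\tau}=\{h\in\mathcal H:\ \operatorname{dist}(\nabla h(x),C)\le\tau\ \text{ for almost every }x\in\mathbb R^d\},\qquad \mathcal H_C=\mathcal H_{C,0}.$$

For inputs with a positive density, this is the class of CE models of [16] under the surrogate loss
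$$\phi(h,x)=\operatorname{dist}(\nabla h(x),C)+\infty\cdot1\{\operatorname{dist}(\nabla h(x),C)>\tau\}.$$
Adding a fixed teacher $h'$ to every model leaves the Rademacher complexity unchanged, so our results also cover the constraints $C(x)=\nabla h'(x)+C$. The two layer theorem of [16] uses this loss with $C=\{0\}$.

For a sample $S=(x_1,\dots,x_n)$ and independent uniform signs $\sigma_i$, let
$$R_S(\mathcal F)=\mathbb E_\sigma\sup_{h\in\mathcal F}\frac1n\sum_i\sigma_ih(x_i),\qquad R_n=\mathbb E_SR_S,\qquad \bar R_n=\sup_{S\subset\mathbb B}R_S.$$
For a bounded Lipschitz loss, empirical risk minimization over $\mathcal F$ has excess risk $O(R_n(\mathcal F)+\sqrt{\log(1/\delta)/n})$ with probability $1-\delta$. We therefore state our results as bounds on Rademacher complexity.

Let $H(u)$ be the logarithm of the $u$-covering number of $\mathcal F$ in the maximum norm on $S\subset\mathbb B$. We use Dudley's bound in the form of [19]: for $0<\alpha\le2$,
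$$R_S(\mathcal F)\le4\alpha+12\int_\alpha^2\sqrt{H(u)/n}\,du.\tag{1}$$
For larger $\alpha$ we use the trivial bound $R_S\le2$.

### 3.1 Generalization Bound

**Theorem 3.1 (Smooth models, arbitrary constraint set).** *Let $\tau>0$, and suppose that $C$ is covered by $N$ balls of radius $\tau$.*

*(a) There is a set $T\subset\mathbb B$ of at most $N^2$ points such that all $h,h'\in\mathcal H^{\rm sm}_{C,\tau}$ satisfy*
$$\max_{\mathbb B}|h-h'|\le\max_T|h-h'|+4\sqrt\tau.$$

*(b) We have $\bar R_n(\mathcal H^{\rm sm}_{C,\tau})\le c(\sqrt\tau+N/\sqrt n)$.*

*(c) The union of $\mathcal H^{\rm sm}_{C,\tau}$ over all such $C$ has $\bar R_n\le c(\sqrt\tau+N\log^{3/2}n/\sqrt n)$.*

*Proof.* Let $p_1,\dots,p_N$ be the centers, let $\lambda=4\sqrt\tau$, and let $\Pi$ be the nearest point projection onto $\mathbb B$. Take
$$T=\{\Pi((p_i-p_j)/\lambda):i,j\le N\}.$$
Put $g=h-h'$, and let $x^*$ maximize $g(x)-\frac\lambda2\|x\|^2$ over $\mathbb B$. The first order condition is $\langle\nabla g(x^*)-\lambda x^*,y-x^*\rangle\le0$ for all $y\in\mathbb B$, which says that $x^*=\Pi(\nabla g(x^*)/\lambda)$.

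By continuity, the gradient constraint holds at $x^*$. Hence $\nabla g(x^*)$ is within $4\tau$ of some $p_i-p_j$, and $x^*$ is within $4\tau/\lambda$ of $T$. Since $g$ is $2$-Lipschitz,
$$\max_{\mathbb B}g\le g(x^*)+\frac\lambda2\le\max_Tg+\frac{8\tau}\lambda+\frac\lambda2=\max_Tg+4\sqrt\tau.$$
Exchanging $h$ and $h'$ proves (a).

For $u\ge\sqrt\tau$, rounding the values on $T$ to multiples of $u$ gives $H(5u)\le N^2\log(4/u+2)$. Now (1) with $\alpha=5\sqrt\tau$ proves (b). We prove (c) in Appendix A. ∎

The theorem applies to networks with smooth activations of any depth and width. By part (c), it is enough to know that the explanations form $N$ tight clusters, without knowing where the clusters are.

## 4 Non-Convex Constraints for Particular Hypothesis Classes

### 4.1 Deep ReLU Networks

The point $x^*$ above can lie on a kink of a ReLU network, where the constraint says nothing. This removes the whole benefit of non-convexity.

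**Theorem 4.1 (Deep ReLU networks see only the convex hull).** *For every $C$ and $S$, $R_S(\mathcal H^{\rm deep}_C)$ equals the complexity of the class of all models with $\nabla h\in\operatorname{conv}C$ almost everywhere. Moreover:*

*(a) There is a polygonal curve $C$ with $\bar R_n(\mathcal H^{\rm deep}_C)\ge n^{-1/d}/4$ for all $n$.*

*(b) If $d\ge m=\lceil\log_2n\rceil$, there is a polygonal curve $C$ of length at most $4$ with $\bar R_n(\mathcal H^{\rm deep}_C)\ge m^{-3/2}$.*

*Proof.* If $\nabla f\in\operatorname{conv}C$ almost everywhere, then $f(y)-f(x)\le\max_{p\in C}p\cdot(y-x)$ for all $x,y$. Let $S'=S\cup\{0\}$, and let $C'\subset C$ be a finite set containing a maximizer for each pair in $S'$. Then
$$h(y)=\min_{x\in S'}\max_{p\in C'}\,[f(x)+p\cdot(y-x)]$$
is a ReLU network, has gradient in $C'$ almost everywhere, and equals $f$ on $S'$. This proves the equality.

For (a), take a curve in $\mathbb B$ whose hull contains $\frac12\mathbb B$. By comparing volumes, $\mathbb B$ contains $n$ points at mutual distance at least $n^{-1/d}$. Any values $\pm n^{-1/d}/4$ on them extend to a $\frac12$-Lipschitz model.

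For (b), take a polygonal curve through the points $\pm e_j/m$, $j\le m$. Any values $\pm m^{-3/2}$ on $\{\pm m^{-1/2}\}^m$ extend to a model that depends on the first $m$ coordinates and is $\frac1m$-Lipschitz in $\ell_\infty$. Its gradient lies in $\operatorname{conv}C$. ∎

For the curve in (b), Theorem 3.1 with $\tau=n^{-1/3}$ gives smooth models the rate $O(n^{-1/6})$, against $\Omega(\log^{-3/2}n)$ here. The exponential gap in the number of labels thus survives slack in the constraint.

### 4.2 Smooth Models

Theorem 3.1 is uninformative for a very long curve. Our main theorem needs no quantitative information about $C$. Below, $\dim$ denotes Hausdorff dimension.

**Theorem 4.2 (Rademacher complexity of smooth models with low-dimensional explanations).** *Let $r\ge1$ be an integer and let $\mathcal F\subset\mathcal H^{\rm sm}$. Suppose that $\operatorname{rank}\nabla^2(h-h')\le r$ everywhere, for all $h,h'\in\mathcal F$. Then*
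$$\bar R_n(\mathcal F)\le c\,(r\log n)^c\,n^{-1/(r+2)}.$$
*The same bound holds for $R_n(\mathcal F)$ whenever $\mathbb E\|x\|^2\le1$. In particular, it holds:*

*(a) for $\mathcal H^{\rm sm}_C$, whenever $\dim(C-C)<r+1$;*

*(b) with $r=2k$ for an integer $k\ge1$, for the union of $\mathcal H^{\rm sm}_C$ over all $C$ with $\dim C<k+1$.*

The main ingredient is the following description of the models involved.

**Theorem 4.3 (Adaptive measurements).** *Let $f:\mathbb R^d\to\mathbb R$ be twice continuously differentiable with $\operatorname{rank}\nabla^2f\le r$ everywhere, and let $K=r(r+1)/2+1$. There is a rule that, on input $x$, chooses at most $K$ orthonormal vectors $w_1,w_2,\dots$ with two properties. Each $w_j$ is a Borel function of $w_1\cdot x,\dots,w_{j-1}\cdot x$. If $W(x)$ is their span, then $f$ is constant on $x+W(x)^\perp$.*

*Proof of both theorems (Sketch).* At a point of maximal rank, let $V$ be the range of the Hessian. This range stays equal to $V$ along an entire flat parallel to $V^\perp$. Flats with different ranges cannot meet, so any two maximal ranges share a nonzero vector. Measuring the projection of $x$ onto $V$ therefore lowers the rank in the remaining variables, and Theorem 4.3 follows by recursion.

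For Theorem 4.2, we show that a small test set tells models apart. By Theorem 4.3, a random projection to $\widetilde O(\varepsilon^{-2})$ dimensions nearly preserves the values of a model on the sample. If two projected models differ at a point, then they differ along a flat of codimension $K$. That flat meets one of $\widetilde O(\varepsilon^{-2})$ fixed subspaces of dimension $O(K)$. Inside this subspace, a maximum principle moves the disagreement to an $r$-dimensional face of a fixed polytope. These faces are covered by $\widetilde O(\varepsilon^{-r})$ points. Appendices B and C give the full proofs. ∎

**Proposition 4.4 (Lower bounds).**

*(a) If $C$ is the unit ball of an $r$-dimensional subspace, then $\bar R_n(\mathcal H_C^{\rm sm})\ge n^{-1/r}/2$.*

*(b) For all $k\ge2$ and $n$, and $d$ large enough, there is a set $C$ with $\dim C=k$ and $\bar R_n(\mathcal H^{\rm sm}_C)\ge n^{-1/(k+1)}/40$.*

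The proof is in Appendix D. Thus $r+2$ in Theorem 4.2(a) cannot be lowered below $r$, and $2k+2$ in Theorem 4.2(b) cannot be lowered below $k+1$.

### 4.3 Two Layer ReLU Networks

Every two layer ReLU network can be written as
$$h(x)=v\cdot x+b+\sum_ja_j|u_j\cdot x+b_j|,$$
with $a_j\ne0$, $u_j\ne0$, and distinct hyperplanes $\{u_j\cdot x+b_j=0\}$. We call the dimension of the span of the $u_j$ the *rank* of $h$.

**Definition 3 (Parallelotope number).** Let $\pi(C)$ be the largest $\rho$ such that $C$ contains all $2^\rho$ points $v\pm g_1\pm\dots\pm g_\rho$, for some $v$ and some linearly independent $g_1,\dots,g_\rho$.

**Theorem 4.5 (Rank of constrained two layer networks).** *For every nonempty $C$, the largest rank of a network in $\mathcal H^{\rm two}_C$ is exactly $\pi(C)$.*

The proof is in Appendix E, and it needs no general position assumption on the hidden nodes. Mollifications of these networks have Hessian rank at most $\pi(C)$. So for $\pi(C)\ge1$, Theorem 4.2 gives
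$$\bar R_n(\mathcal H^{\rm two}_C)=\widetilde O\big(n^{-1/(2\pi(C)+2)}\big),$$
with no bound on the width or the weights. A set of $N$ prototypes has $\pi(C)\le\log_2N$. The curve $\{(t,t^2,\dots,t^d)/\sqrt d:0\le t\le1\}$ contains no parallelogram, so it has $\pi(C)=1$, although its hull has nonempty interior.

## 5 Discussion

The value of a non-convex explanation depends on the hypothesis class. Deep ReLU networks retain only its convex hull, two layer networks are limited by its parallelotopes, and smooth models are limited by its dimension.

Our results have several limitations. We determine the exponent in Theorem 4.2(b) only up to a factor of two. That theorem needs an exact constraint on all of $\mathbb R^d$, while Theorem 3.1 tolerates slack and uses the constraint only on $\mathbb B$. We give no efficient learning algorithm.

As in the two layer theorem of [16], our constraints hold almost everywhere. This cannot be weakened to a bound on $\mathbb E\operatorname{dist}(\nabla h(x),C)$ without further assumptions. For inputs with a density, mollifying the networks of Theorem 4.1 makes this expectation arbitrarily small while barely changing their values. Under any positive bound on the expected loss, smooth models are therefore at least as complex as under the convex hull constraint.

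## A Proof of Theorem 3.1(c)

We use the fact that the class $\{x\mapsto p\cdot x:p\in\mathbb B\}$ has $H(u)\le cu^{-2}\log(n/u)$ for $u\le1$ [21]. We may assume $\tau\le1$ and, by adding dummy coordinates, $d\ge N$.

Each $h$ in the union has gradients within $2\tau$ of some points $p_1,\dots,p_N\in\mathbb B$. Choose a linear isometry $U:\mathbb R^N\to\mathbb R^d$ whose range contains them. Put $\tilde h=h\circ U$ and $q_j=U^\top p_j$. Since $x-UU^\top x$ is orthogonal to every $p_j$,
$$|h(x)-\tilde h(U^\top x)|\le2\tau\qquad(x\in\mathbb B).$$

Fix $u\in[\sqrt\tau,1]$, and record the following data about $h$:

1. A nearest point $\hat q_j$ to each $q_j$ in a fixed $u^2$-net of the unit ball of $\mathbb R^N$.
2. The values of $\tilde h$, rounded to multiples of $u$, on the set $T$ given by part (a) for $\{\hat q_j\}_j$ with slack $3u^2$.
3. A nearest point to each vector $(p_j\cdot x_i)_{i\le n}$ in a fixed minimal $u$-cover of the linear class.

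Suppose that $h$ and $h'$ have the same record. The gradients of $\tilde h$ and $\tilde h'$ lie within $3u^2$ of $\{\hat q_j\}_j$, so part (a) gives $|\tilde h-\tilde h'|\le8u$ on the unit ball.

Let $y=U^\top x_i$ and $y'=U'^\top x_i$. Since $q_j\cdot y=p_j\cdot x_i$, and likewise for $h'$, we have $|\hat q_j\cdot(y-y')|\le4u$ for all $j$. Integrating $\nabla\tilde h$ from $y$ to $y'$ gives $|\tilde h(y)-\tilde h(y')|\le4u+6u^2\le10u$. Altogether, $|h(x_i)-h'(x_i)|\le22u$.

Counting records gives
$$H(22u)\le cN^2\log(3/u)+cNu^{-2}\log(n/u).$$
We conclude by (1) with $\alpha=22\max(\sqrt\tau,1/n)$. ∎

## B Proof of Theorem 4.3

In the two lemmas below, $r\ge1$ is the maximum rank of $\nabla^2f$, attained at $x_0$, and $V$ is the range of $\nabla^2f(x_0)$. We include a proof of the first lemma for completeness.

**Lemma B.1 (Hartman and Nirenberg [9]).** *The range of $\nabla^2f$ equals $V$ at every point of $x_0+V^\perp$.*

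*Proof.* Use coordinates $(u,v)\in V\oplus V^\perp$ centered at $x_0$. Let $\Omega$ be the set of $v$ at which $\nabla^2f(0,v)$ has range $V$. Equivalently, the block $A(v)=\nabla^2_{uu}f(0,v)$ is invertible and the other blocks vanish.

Fix $v_0\in\Omega$, and write $p=\nabla_uf$ and $q=\nabla_vf$. Near $(0,v_0)$, the pair $(p,v)$ is a continuously differentiable coordinate system, ranging over a product of balls around $(p_0,v_0)$. The map $(p,v)\mapsto(p,q)$ has rank at most $r$, so $q=q(p)$. Also $Dq(p_0)=0$, because $v_0\in\Omega$.

The partial Legendre transform $\Phi(p,v)=p\cdot u-f$ satisfies
$$d\Phi=u\cdot dp-q(p)\cdot dv.$$
Hence $\Phi$ is twice continuously differentiable and affine in $v$. By symmetry of its second derivatives, $\partial_vu(p_0,v)=-Dq(p_0)^\top=0$. So for $v$ near $v_0$, the point with coordinates $(p_0,v)$ is $(0,v)$. The range of the Hessian there is the graph of $Dq(p_0)$, which is $V$. Thus $\Omega$ is open. Moreover, $A(v)^{-1}=\nabla_p^2\Phi(p_0,v)$ is locally affine in $v$.

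On the connected component of $\Omega$ containing $0$, we therefore have $A(v)L(v)=I$ for a single affine map $L$. This identity and the vanishing of the other blocks pass to the closure. The component is thus open and closed, so it equals $V^\perp$. ∎

**Lemma B.2 (The rank drops).** *For every $z$, the restriction of $f$ to $z+V^\perp$ has Hessian rank at most $r-1$.*

*Proof.* Suppose that $P_{V^\perp}\nabla^2f(x_1)P_{V^\perp}$ has rank $r$. Then $\nabla^2f(x_1)$ has rank $r$, and $P_{V^\perp}$ is injective on its range $V_1$. So $V\cap V_1=\{0\}$, that is, $V^\perp+V_1^\perp=\mathbb R^d$. The flats $x_0+V^\perp$ and $x_1+V_1^\perp$ then have a common point. By Lemma B.1, the range of the Hessian at that point equals both $V$ and $V_1$, a contradiction. ∎

*Proof of Theorem 4.3.* Measure $x$ along an orthonormal basis of $V$. This identifies the flat $x+V^\perp$, on which the rank is at most $r-1$. Repeat the procedure for the restriction of $f$ to this flat. After at most $r+(r-1)+\dots+1$ measurements, $f$ is affine on the remaining flat. If it is not constant there, measure once more along the gradient of the restriction. Each new direction is parallel to the current flat, so the directions are orthonormal.

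The choices can be made Borel. The maximal rank on a flat is attained on a relatively open set. We may therefore take $x_0$ to be the first point of maximal rank among the projections onto the flat of a fixed dense sequence. We choose bases by Gram–Schmidt. ∎

## C Proof of Theorem 4.2

We use two standard facts about Gaussian matrices.

**(G1)** The singular values of an $a\times b$ standard Gaussian matrix with $a\le b$ lie between $\sqrt b-\sqrt a-t$ and $\sqrt b+\sqrt a+t$. Each bound fails with probability at most $e^{-t^2/2}$ [6].

**(G2)** Let $G$ be an $m\times d$ matrix with independent $\mathcal N(0,1/m)$ entries. For $w,x\in\mathbb B$ and $0<u\le1$,
$$\Pr(|Gw\cdot Gx-w\cdot x|>u)\le4e^{-mu^2/c}.$$
This is the Johnson–Lindenstrauss estimate [13].

**Lemma C.1 (Maximum principle).** *If $f$ is twice continuously differentiable with Hessian rank at most $r$, then its maximum over a polytope is attained on a face of dimension at most $r$.*

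*Proof.* For $\eta>0$, a maximizer of $f(a)+\eta\|a\|^2$ lies in the relative interior of some face. If this face had dimension greater than $r$, some direction parallel to it would lie in the kernel of $\nabla^2f$. The second derivative of the penalized function in that direction would be positive, which is impossible at a maximum. Now let $\eta\to0$. ∎

**Lemma C.2 (Few subspaces meet every flat).** *Let $q=36K$ and $m\ge q$. There are $L\le cKm\log m$ matrices $E_1,\dots,E_L\in\mathbb R^{m\times q}$, each of operator norm at most $3\sqrt m$, with the following property. Every flat in $\mathbb R^m$ of codimension at most $K$ that meets the ball of radius $2$ contains a point $E_\ell b$ with $\|b\|\le1$.*

*Proof.* Let $U\in\mathbb R^{m\times K}$ have orthonormal columns, and let $E$ be a standard Gaussian $m\times q$ matrix. By (G1) with $t=2$, with probability at least $1/2$ we have both $\|E\|\le3\sqrt m$ and $s_K(U^\top E)\ge3$, where $s_K$ is the $K$-th singular value.

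The set of such $U$ has a $1/(3\sqrt m)$-net in operator norm of size at most $(7\sqrt m)^{mK}$. Draw more than $mK\log_2(7\sqrt m)$ independent copies of $E$. By a union bound, there is an outcome in which each point of the net has a copy satisfying both inequalities. Discard the copies of norm greater than $3\sqrt m$. Then every $U$ has an index $\ell$ with $s_K(U^\top E_\ell)\ge2$.

A flat as in the statement contains $\{y':U^\top y'=U^\top y\}$ for some $U$ and some $\|y\|\le2$. The equation $U^\top E_\ell b=U^\top y$ has a solution with $\|b\|\le1$. ∎

*Proof of Theorem 4.2.* Fix $h_0\in\mathcal F$ and replace each $h$ by $(h-h_0)/2$. This halves the Rademacher complexity and preserves the hypotheses. Now each $h\in\mathcal F$ itself has Hessian rank at most $r$.

By adding dummy coordinates and measurements, we may assume that the rule of Theorem 4.3 makes exactly $K$ measurements. Since $h$ is $1$-Lipschitz and constant on $x+W_h(x)^\perp$,
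$$|h(y)-h(x)|\le\|P_{W_h(x)}(y-x)\|\qquad\text{for all }x,y\in\mathbb R^d.\tag{2}$$

**Step 1: a random test set.** Fix $S\subset\mathbb B$ and $\varepsilon\in[1/n,1]$. For large absolute constants $c_0$ and then $c_1$, put
$$m=\lceil c_0K\varepsilon^{-2}\log(nK)\rceil,\qquad\Lambda=c_1r^3\log n.$$
Take $q$ and $E_1,\dots,E_L$ from Lemma C.2.

The polytope $Q=\{b\in\mathbb R^q:\|b\|_1\le\sqrt q\}$ contains the unit ball and has at most $(2q)^{r+1}$ faces of dimension $r$. Their union has an $(\varepsilon/\Lambda)$-net $A$ with
$$M:=L|A|\le cKm\log m\,(2q)^{r+1}(3\sqrt q\,\Lambda/\varepsilon)^r.\tag{3}$$
With $G$ as in (G2), the test points are $t_{\ell,a}=G^\top E_\ell a$ for $\ell\le L$ and $a\in A$.

**Step 2: each model is likely to be good.** Call $h$ *good* for $G$ if:

(i) $\|Gx_i\|\le2$ and $|h(G^\top Gx_i)-h(x_i)|\le\varepsilon$ for all $i$;

(ii) $\|P_{W_h(t_{\ell,a})}G^\top E_\ell\|\le\Lambda$ for all $\ell$ and $a$.

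The $K$ directions chosen on input $x_i$ do not depend on $G$. Apply (G2) with $u=\varepsilon/\sqrt K$ to $x_i$ paired with each of these directions and with itself. By (2) and a union bound, (i) holds with probability at least $3/4$.

For (ii), run the rule on input $t_{\ell,a}$. Its $j$-th answer is $(Gw_j)\cdot(E_\ell a)$. Thus $w_j$ is a function of $Gw_1,\dots,Gw_{j-1}$, and it is orthogonal to the earlier directions. Conditionally on these vectors, the restriction of $G$ to the orthogonal complement of the earlier directions keeps its Gaussian law. By induction, $Gw_1,\dots,Gw_K$ are independent $\mathcal N(0,I/m)$ vectors.

Each coordinate of $E_\ell^\top Gw_j$ is therefore a centered Gaussian of variance at most $9$. There are $KqM$ such coordinates in all. With probability at least $3/4$, every norm in (ii) has square at most
$$18Kq\log(8KqM)\le cr^5\log(r\Lambda n).$$
Here we used (3) and $\varepsilon\ge1/n$, and $c$ does not depend on $c_1$. The right side is at most $\Lambda^2$ when $c_1$ is large. So each $h$ is good with probability at least $1/2$.

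**Step 3: the test set separates good models.** Let $\mathcal P\subset\mathcal F$ be a finite set in which any two models differ by more than $5\varepsilon$ somewhere on $S$. Fix $G$ for which at least half of $\mathcal P$ is good. Take distinct good $h,h'\in\mathcal P$, ordered so that $g=h-h'$ satisfies $g(x_i)>5\varepsilon$ for some $i$.

By (i), the function $y\mapsto g(G^\top y)$ exceeds $3\varepsilon$ at $Gx_i$. It has Hessian rank at most $r$, so by Theorem 4.3 it is constant on a flat of codimension at most $K$ through $Gx_i$. Lemma C.2 then gives $\ell$ and $b\in Q$ with
$$g(G^\top E_\ell b)>3\varepsilon.$$
By Lemma C.1, we may take $b$ on an $r$-dimensional face of $Q$.

Choose $a\in A$ with $\|a-b\|\le\varepsilon/\Lambda$. By (2) and (ii), each of $h$ and $h'$ changes by at most $\varepsilon$ between $G^\top E_\ell b$ and $t_{\ell,a}$. Hence $g(t_{\ell,a})>\varepsilon$.

**Step 4: counting.** By Step 3, the integer vectors $(\lfloor h(t_{\ell,a})/\varepsilon\rfloor)_{\ell,a}$ are distinct for distinct good $h\in\mathcal P$. Taking $y=0$ in (2) and using (ii) gives $|h(t_{\ell,a})|\le1+\Lambda\sqrt q$. Therefore $|\mathcal P|\le2(c\Lambda\sqrt q/\varepsilon)^M$.

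A maximal separated set is a cover, so (3) gives
$$H(5\varepsilon)\le(\lambda/\varepsilon)^{r+2},\qquad\lambda=c(r\log n)^c.$$
Apply (1) with $\alpha=5\lambda n^{-1/(r+2)}$. Since $r\ge1$,
$$R_S(\mathcal F)\le4\alpha+12\int_\alpha^\infty(\alpha/u)^{(r+2)/2}\,du\le28\alpha.$$

**Step 5: unbounded inputs.** Suppose that $\mathbb E\|x\|^2\le1$. Let $n_0$ count the sample points in $\mathbb B$, and for $j\ge1$ let $n_j$ count those with $2^{j-1}<\|x\|\le2^j$. Then $\mathbb En_j\le4^{1-j}n$.

The family $\{2^{-j}h(2^j\,\cdot):h\in\mathcal F\}$ satisfies the hypotheses of the theorem. With $\beta=1-1/(r+2)\ge2/3$, Step 4 therefore gives $nR_S\le c\lambda\sum_j2^jn_j^\beta$, the terms with $n_j\le2$ being trivial. By Jensen's inequality,
$$R_n(\mathcal F)\le c\lambda n^{\beta-1}\sum_{j\ge0}2^j4^{-j\beta}\le c\lambda n^{-1/(r+2)}.$$

**Step 6: the special cases.** If a Hessian has rank at least $j$ at some point, then the gradient map is bi-Lipschitz on a small $j$-dimensional disk. The set of gradients then has dimension at least $j$. Applying this to $h-h'$ gives (a). Applying it to $h$ and $h'$ separately gives (b). ∎

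## D Proof of Proposition 4.4

(a) The unit ball of the subspace contains $n$ points at mutual distance at least $n^{-1/r}$. Any values $\pm n^{-1/r}/2$ on them extend to a $1$-Lipschitz function on the subspace with the same bound. Mollify this function and compose with the orthogonal projection. The result lies in $\mathcal H^{\rm sm}_C$ and approximates the given values arbitrarily well.

(b) Let $M=\lceil n^{1/(k+1)}\rceil$, and write $x=(z,y)\in\mathbb R^{k-1}\times\mathbb R^{M^2}$. Choose $M^{k-1}$ points $z_i$ of norm at most $1/2$ at mutual distance at least $1/(2M)$. Let $\psi:\mathbb R^{k-1}\to[0,1]$ be infinitely differentiable and supported in the open unit ball, with $\psi(0)=1$ and $\|\nabla\psi\|\le2$. For sign vectors $\sigma_i\in\{\pm1\}^{M^2}$, put
$$h(z,y)=\frac1{9M}\sum_i\psi(4M(z-z_i))\tanh(\sigma_i\cdot y).$$
The summands have disjoint supports, so $\|\nabla h\|\le\frac89+\frac19=1$. Every gradient lies in
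$$C=\mathbb B\cap\bigcup_{\sigma\in\{\pm1\}^{M^2}}(\mathbb R^{k-1}\times\mathbb R\sigma),$$
which has dimension $k$. At the $M^{k+1}\ge n$ points $(z_i,e_j/2)$, the model takes the values $\sigma_{ij}\tanh(1/2)/(9M)$. The signs are arbitrary and $M\le2n^{1/(k+1)}$, which gives the claim. ∎

## E Proof of Theorem 4.5

**Lemma E.1.** *Let $f(x)=\sum_ja_j|u_j\cdot x|$, where $a_j\ne0$ and the nonzero vectors $u_j$ are pairwise non-parallel. Their span $U$ has a basis $g_1,\dots,g_\rho$ such that each vector $\pm g_1\pm\dots\pm g_\rho$ is the gradient of $f$ on a nonempty open cone.*

*Proof.* We use induction on $\rho=\dim U$, the case $\rho=0$ being trivial. The function $f$ is not identically zero, since it has a kink at a generic point of $u_1^\perp$.

The hyperplanes $u_j^\perp$ cut $U$ into pointed cones, and $f$ is linear on each. Hence $f(z)\ne0$ for some $z$ on an extreme ray of one of these cones. Because the ray is extreme, the $u_j$ orthogonal to $z$ span $U\cap z^\perp$. Let $f_0$ be the sum of the corresponding terms, and put
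$$g_\rho=\sum_{j:\,u_j\cdot z\ne0}a_j\operatorname{sign}(u_j\cdot z)\,u_j.$$
Then $g_\rho\cdot z=f(z)\ne0$, so $g_\rho\notin z^\perp$. For small $y$,
$$f(\pm z+y)=f(z)\pm g_\rho\cdot y+f_0(y).$$
The induction hypothesis for $f_0$ supplies $g_1,\dots,g_{\rho-1}$, and its open cones contain arbitrarily small $y$. Each required gradient is thus attained on an open set, and by homogeneity on an open cone. ∎

*Proof of Theorem 4.5.* Let $h\in\mathcal H^{\rm two}_C$ have rank $\rho$. Choose $\rho$ of its hyperplanes with independent normals, and let $x_0$ be a common point. Near $x_0$, the network is an affine function plus $f(x-x_0)$, where $f$ collects the terms whose hyperplanes contain $x_0$. These hyperplanes are distinct, so their normals are pairwise non-parallel, and they span a space of dimension $\rho$.

By Lemma E.1, $\nabla h$ takes each vertex of a $\rho$-dimensional parallelotope as its value on a nonempty open set. All these vertices lie in $C$, so $\rho\le\pi(C)$.

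Conversely, suppose that $C$ contains all the points $v\pm g_1\pm\dots\pm g_\rho$, with the $g_i$ linearly independent. Then $v\cdot x+\sum_i|g_i\cdot x|$ lies in $\mathcal H^{\rm two}_C$ and has rank $\rho$. ∎
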